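# Approximately Solving Games with Few Private Types in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Pruning lets us solve a perfect information game without looking at most of its leaves. In games with hidden information, decomposition has brought safe re-solving and large savings in memory, but to our knowledge no comparable worst-case saving in time. We give such a saving for two-player zero-sum games with bounded payoffs in which each player is dealt one of $k$ private types and all later moves, including chance moves, are public.

Suppose the public tree is uniform, has $N$ leaves, and alternates between the players. For fixed $k$, branching factors and accuracy $\epsilon$, a randomised algorithm that never errs finds an $\epsilon$-Nash equilibrium in expected time $O(N^{1-c})$, where $c>0$. It approximates the game value using only polylogarithmic space. For fixed $k$ and branching factors, $c$ is polynomial in $\epsilon$. We also show that, for algorithms that never err, $c$ must be $O(\epsilon\log(1/\epsilon))$ already with three types and binary moves.

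## Introduction

Perfect information games can be solved with far less memory than their size suggests, and also in far less time. The saving in memory comes from treating subgames one at a time. The saving in time comes from pruning: what we learn in one subgame can show that another is irrelevant (Knuth and Moore 1975). With a random move order this saving is guaranteed. A binary win/loss game with $N$ leaves can be solved by reading $O(N^{0.754})$ of them in expectation (Snir 1985; Saks and Wigderson 1986).

Burch, Johanson and Bowling (2014) carried the saving in memory over to imperfect information games. They summarise a subgame by one player's reach probabilities and the opponent's counterfactual values, an idea that underlies modern poker programs (Moravčík et al. 2017; Brown and Sandholm 2017). Their algorithm CFR-D pays for its memory with extra time, and they name time as the remaining obstacle. The worst-case guarantees of linear programming (Koller, Megiddo and von Stengel 1994), counterfactual regret minimisation (Zinkevich et al. 2007), and its sampled and pruned variants (Lanctot et al. 2009; Brown and Sandholm 2015) are all at least linear in the size of the public tree.

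There are reasons to doubt that pruning carries over. A player may need to mix between all of her actions, and what a subgame is worth depends on play in other subgames. Alpha-beta search has been extended to partially ordered values (Ginsberg and Jaffray 2002; Li et al. 2022) and to simultaneous moves (Saffidine, Finnsson and Buro 2012), with savings shown by experiment. Sparse equilibria exist when actions outnumber private types (Schmid, Moravčík and Hladík 2014), but this does not say how to find them. Zhang and Sandholm (2020) study certificates, the parts of a game that must be seen to verify an approximate equilibrium. They show that repeated hidden moves can force certificates of size $N^{1-O(\epsilon)}$, and that small certificates can be exponentially hard to find.

We show that pruning does give a polynomial saving when the private information is dealt once, has boundedly many values, and is followed by a uniform tree of alternating public moves. For every fixed accuracy, an approximate equilibrium can then be found in expected time $O(N^{1-c})$. The types may be correlated, public chance moves may depend on them, and the payoffs are arbitrary bounded numbers. No heuristic or move ordering is needed. We also give a lower bound for algorithms that never err, which shows that $c$ must shrink with $\epsilon$ in this class. Our $c$ is very small, so the result concerns what is possible and is not a practical solver.

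## Notation and Background

Chance first draws types $(i,j)\in[k]\times[k]$ from a known joint distribution. Player 1 sees $i$ and player 2 sees $j$. Then $D$ rounds are played. In each round, player 1 picks one of $b\ge2$ actions, player 2 picks one of $b$ actions, and chance picks one of $b'\ge1$ outcomes. All these moves are public. The chance probabilities may depend on the public history and on both types.

A round has $B=b^2b'$ outcomes, so the public tree has $N=B^D$ leaves. At a leaf $s$, player 2 pays player 1 an amount $u_s(i,j)\in[-1,1]$. An algorithm may read the payoffs or chance probabilities at any public node. These are rationals of $D^{O(1)}$ bits. An algorithm is *zero-error* if its answer is correct for every outcome of its coins. In an $\epsilon$-Nash equilibrium, neither player can gain more than $\epsilon$ by deviating.

We first remove the dependence of chance on the types. Let $\pi_s$ be the distribution of $(i,j)$ obtained by updating the prior on the chance outcomes leading to $s$, ignoring the players' moves. At a chance node $s$, let $p_a$ be the probability of outcome $a$ under $\pi_s$. If $p_a=0$, the child keeps $\pi_s$. At a leaf put $A_s(i,j)=\pi_s(i,j)u_s(i,j)$.

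The *normalised game* has independent uniform types, chance probabilities $p_a$, and payoffs $A_s$. By Bayes' rule, every strategy profile earns exactly $k^2$ times as much in the original game as in the normalised game. Our algorithm works in the normalised game, whose value we call $V$.

We write $\Delta_k$ for the probability simplex and $|\cdot|$ for the Euclidean norm. A *range* is a distribution over a player's types.

## Summarising Subgames with Claims

Following Burch et al., we describe play in a subgame by a range and a vector of counterfactual values. Let $Z=\Delta_k\times[-1,1]^k$.

A player 1 *claim* $z=(x,v)\in Z$ is *true* at $s$ if, with range $x$, player 1 has a strategy in the subgame at $s$ that earns at least $v_j$ against every strategy of every type $j$. A player 2 claim $h=(y,w)\in Z$ is true if, with range $y$, player 2 has a strategy that holds every type $i$ to at most $w_i$. Let $K_s$ and $L_s$ be the two sets of true claims. At a leaf,
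$$K_s=\{(x,v)\in Z: v\le A_s^\top x\},\qquad L_s=\{(y,w)\in Z: w\ge A_sy\}.$$

A player's sets are *backed up* from the children $a$ of a node as follows.

- At her own node, take the convex hull of their union.
- At the opponent's node, take their intersection.
- At a chance node, take all $(x,\sum_a p_av_a)$ such that each $(x,v_a)$ is in the set at $a$.

The first rule is the splitting lemma of Aumann and Maschler (1995). Recursion on value vectors also appears in the dual games of De Meyer (1996).

The convex hull is what breaks alpha-beta search. Suppose player 1 has two equally likely types and two actions. The left action pays 1 to the first type, the right action pays 1 to the second, and all other payoffs are 0. At the current range each child is worth $1/2$, but the parent is worth 1. Refuting a claim at every child need not refute it at the parent.

However, player 1 gains in this example only by moving her range a long way. Claims evolve as bounded martingales, so their total expected squared movement is bounded however long the game is. Aumann and Maschler used this fact to analyse repeated games. We use it to pay for pruning.

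Our algorithm keeps *estimates*: polytopes $E_s$ with $L_s\subseteq E_s\subseteq Z$. An estimate contains the player 2 claims that have not yet been refuted. The *conflict* of a pair $\omega=(z,h)\in\mathbb R^{4k}$ is the bilinear form
$$\Gamma(z,h)=\langle y,v\rangle-\langle x,w\rangle .$$
For all vectors we have $|\Gamma(z,h)|\le|z||h|$. On $Z\times Z$ we have $\Gamma\le2$ and $|\omega|^2\le4k$. Two true claims at the same node have $\Gamma\le0$.

A *potential* is $\Gamma$ plus a convex function of $\omega$. We say that $F\le\tau$ *holds at* $s$ if it holds on $K_s\times E_s$. This compares true claims of player 1 with unrefuted claims of player 2. The search does not know $K_s$ and never tests such an inequality.

**Lemma 1.** *The sets $K_s$ and $L_s$ obey the backup rules. Suppose $E_s$ is backed up from the children's estimates by player 2's rules. Then for every $\omega\in K_s\times E_s$ there is a random child $a$ and a pair $\omega_a\in K_a\times E_a$ with*
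$$\mathbb E\,\omega_a=\omega,\qquad \mathbb E\,\Gamma(\omega_a)=\Gamma(\omega).$$
*Hence a bound $F\le\tau$ on a potential holds at $s$ if it holds at every child of $s$.*

Proofs of all lemmas are in the appendix.

Let $\bar x$ be the uniform range. By the minimax theorem, at the root
$$V=\max_{(\bar x,v)\in K}\langle\bar x,v\rangle=\min_{(\bar x,w)\in L}\langle\bar x,w\rangle .$$
So if $\Gamma\le\epsilon_0$ holds at the root, then
$$\tilde V:=\min_{(\bar x,w)\in E}\langle\bar x,w\rangle\quad\text{satisfies}\quad V-\epsilon_0\le\tilde V\le V.\tag{1}$$

## Pruning Inside a Trunk

We use ordinary pruning only through the following weak form of randomised alpha-beta search with chance nodes (compare Ballard 1983).

**Lemma 2.** *Consider a tree of $W$ rounds with a real score at each leaf. One player minimises, the other maximises, and chance averages. The value can be found by reading an expected fraction at most $e^{-W/(4B)}$ of the scores, in such a way that no change to the unread scores alters the value.*

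Now consider a *trunk*: a node at the start of a round, together with the next several rounds. The nodes where it ends form its *frontier*. Each frontier node has a *coarse* estimate, which we are given, and a *fine* estimate, which we must request.

To *refine* a node, we request the fine estimates at all frontier nodes below it and intersect them with the coarse ones. The current estimate $E_s$ is always backed up from the frontier. It can only shrink, so bounds that hold continue to hold. We write $E_s^+$ for the estimate backed up from the fine estimates alone. Once $s$ is refined, we know $E_s^+$, and $E_s\subseteq E_s^+$.

The main step is that refining a small part of the frontier improves a bound near any chosen pair of claims.

**Lemma 3.** *Let $F$ be the sum of $\Gamma$, an affine function and $\mu|\omega|^2$, where $0<\mu\le1/2$. Let $\delta>0$, and let $r$ be a trunk node at the start of a round, at least $mW$ rounds above the frontier. Suppose that at every node $mW$ rounds below $r$, we have $F\le\tau$ for the current estimate and $F\le\tau-\delta$ for $E^+$.*

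*Then for any centre $\omega_1\in\mathbb R^{4k}$ we can refine an expected fraction at most $B/m+e^{-W/(4B)}$ of the frontier below $r$, after which*
$$F(\omega)-\mu|\omega-\omega_1|^2\le\tau-\frac{\mu^4\delta}{24W}\quad\text{holds at }r.$$

The proof uses the current estimates to give each node a score, which measures how well player 2 might do with a claim near the centre. Where this score drops sharply, the bound improves without further work. Each line of play has at most one first drop. So among $m$ consecutive windows of $W$ rounds, one contains few first drops.

In that window we refine the nodes where those drops occur, and run Lemma 2 on a scalar game. Lemma 2 considers only pure strategies, so it can miss a way for player 1 to profit from splitting her claim. But such a profit requires the claim to move, and the convexity of $F$ turns this movement into an improvement of the bound.

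Repeating the step closes most of the gap between the coarse and fine bounds. For $0<\eta\le1$ define
$$\Psi(\omega)=\Gamma(\omega)+\eta(|\omega|^2-4k).$$
Given $\Lambda\ge1$ and $0<q<1$, choose the least positive integer $W$ for which
$$n=\lceil48W\Lambda(4/\eta)^4\rceil,\qquad P=(100nk)^{2k}$$
satisfy $nPe^{-W/(4B)}\le q/2$. Such a $W$ exists because $nP$ grows polynomially in $W$. Put
$$m=\lceil2BnP/q\rceil,\qquad H=nmW.\tag{2}$$

**Lemma 4.** *Take a trunk of $H$ rounds, a point $\omega_0$, and $\delta>0$. Suppose that at every frontier node, $\Psi-\frac\eta2|\omega-\omega_0|^2$ is at most $\tau+\Lambda\delta$ for the coarse estimate and at most $\tau-\delta$ for the fine estimate. Then we can refine an expected fraction at most $q$ of the frontier, after which*
$$\Psi-\tfrac{3\eta}4|\omega-\omega_0|^2\le\tau\quad\text{holds at the root of the trunk.}$$

The depth $H$ does not depend on $\delta$. We can therefore stack many trunks of constant depth and allow each a tiny loss in accuracy.

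## Solving the Whole Game

**Theorem 1.** *Fix $k$, $b\ge2$, $b'\ge1$ and a rational $\epsilon\in(0,1/2]$. There are a constant $c\ge(\epsilon/(kB))^{O(k)}$ and zero-error algorithms that, for every game of the form above,*

1. *find the game value to within $\epsilon$, in expected time $O(N^{1-c})$ and space $D^{O(1)}$;*
2. *find an $\epsilon$-Nash equilibrium, in expected time $O(N^{1-c})$. The strategies are listed on part of the public tree and may be completed arbitrarily.*

*The constant in the exponent $O(k)$ is absolute. The other implied constants depend on $k$, $B$ and $\epsilon$.*

**Proof.** Set
$$\epsilon_0=\frac{\epsilon}{4k^2},\qquad\eta=\frac{\epsilon_0}{8k},\qquad\kappa=\frac{\epsilon_0}{100},$$
$$M=\Big(1+\sqrt{4\pi k/\kappa}\Big)^{4k},\qquad\Lambda=3+\Big\lceil\frac{\ln(16M)}\kappa\Big\rceil,\qquad q=\frac1{32M},$$
and take $H$ from (2). Then $\Lambda$, $W$ and $n$ are polynomial in $kB/\epsilon$, and $H\le(kB/\epsilon)^{O(k)}$.

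Let $J=\lfloor D/H\rfloor$. If $J=0$, the game has constant size and we solve it directly. Otherwise let $\mathcal G$ be the grid in $[-1,1]^{4k}$ with spacing $1/\lceil\sqrt J\rceil$, and put
$$\delta=\eta k/\lceil\sqrt J\rceil^2 .$$
Every $\omega\in Z\times Z$ has a grid point within squared distance $\delta/\eta$. Also $4\delta J\le\epsilon_0/2$ and $e^{2\kappa/\delta}\le2^J$.

*The search.* The procedure $\mathrm{Search}(s,\omega_0,t)$ takes a node $s$ with $jH$ rounds left, a centre $\omega_0\in\mathcal G$, and a tolerance $t\ge4\delta j$. It returns an estimate for which
$$\Psi(\omega)-\tfrac{3\eta}4|\omega-\omega_0|^2\le t\quad\text{holds at }s.\tag{3}$$

If $t\ge2$, it returns $Z$ without reading anything. Otherwise, if $j=0$, it reads the leaf and returns $L_s$. In both cases (3) follows from $\Psi\le\Gamma$.

In the remaining case, consider the trunk of $H$ rounds at $s$. For a frontier node $u$ and a level $\tau$, let
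$$\mathrm{Ask}(u,\tau)=\bigcap_{\omega_1\in\mathcal G}\mathrm{Search}\big(u,\ \omega_1,\ \tau-2\delta+\tfrac\eta4|\omega_1-\omega_0|^2\big).$$
For $\omega\in K_u\times\mathrm{Ask}(u,\tau)$, apply (3) at the nearest grid point $\omega_1$. Since $|\omega_1-\omega_0|^2\le2|\omega-\omega_0|^2+2\delta/\eta$, we get
$$\Psi(\omega)\le\tau-2\delta+\tfrac\eta4|\omega_1-\omega_0|^2+\tfrac34\delta\le\tau+\tfrac\eta2|\omega-\omega_0|^2 .$$

Use $\mathrm{Ask}(u,t-\delta+\Lambda\delta)$ as the coarse estimate and $\mathrm{Ask}(u,t-2\delta)$ as the fine estimate. A fine estimate is computed when first requested, and is then stored. All recursive calls use fresh coins and have tolerance at least $t-4\delta$, as required. For the analysis we may regard the fine estimates as drawn in advance. Lemma 4 then gives (3) with $t-\delta$ in place of $t$.

Before returning, we round the estimate to keep its description short. For $\xi$ the reciprocal of an integer, let $\mathrm{Round}_\xi(E)$ be the convex hull of those points of $Z\cap\xi\mathbb Z^{2k}$ that are within sup-distance $\xi$ of $E$. Each grid cube meets $Z$ in a polytope whose vertices are grid points. Hence $\mathrm{Round}_\xi(E)$ contains $E$. By convexity, all its points are within $\xi$ of $E$.

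Moving $h$ by $\xi$ in each coordinate changes the left side of (3) by at most $(k+1)\xi+10k\eta\xi\le4k\xi$. So rounding with $\xi=1/\lceil4k/\delta\rceil$ gives (3).

*Accuracy.* Call $\mathrm{Search}(s,0,4\delta J)$ at every node with $JH$ rounds left, and back up the results. By (3), the bound $\Gamma\le4\delta J+4k\eta\le\epsilon_0$ holds at these nodes. By Lemma 1 it holds at the root. By (1), $k^2\tilde V$ is within $\epsilon$ of the value of the original game.

*Number of calls.* Count only calls with tolerance below 2. We show by induction on $j$ that a call with parameters $j$ and $t$ generates, in expectation and including itself, at most
$$T_j(t)=(B^H/4)^j\,e^{\kappa(2-t)/\delta}$$
such calls. This is clear when $t\ge2$ or $j=0$.

Bounding a Gaussian sum by its largest term plus its integral, in each coordinate, gives
$$\sum_{\omega_1\in\mathcal G}\exp\Big(-\frac{\kappa\eta}{4\delta}|\omega_1-\omega_0|^2\Big)\le\Big(1+\int_{\mathbb R}e^{-\kappa x^2/(4k)}\,dx\Big)^{4k}=M .$$
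So $\mathrm{Ask}(u,\tau)$ generates at most $M\,T_{j-1}(\tau-2\delta)$ calls in expectation.

There are $B^H$ coarse requests and, in expectation, at most $qB^H$ fine requests. The decision to make a request does not depend on the coins used to answer it. The expected total is therefore at most
$$1+B^HM\big(e^{-\kappa(\Lambda-3)}+qe^{4\kappa}\big)T_{j-1}(t)\le1+\tfrac18B^H\,T_{j-1}(t)\le T_j(t).$$
This completes the induction. The whole search makes an expected number of calls at most
$$N4^{-J}e^{2\kappa/\delta}\le N2^{-J}.$$

*Time and space.* The grid $\mathcal G$ and every returned estimate have size $D^{O(1)}$. Within one call, the trunk has constant size and all polytopes have constant dimension. The call forms intersections and backups, and maximises linear and concave quadratic functions over the results. These operations can be done exactly in time $D^{O(1)}$.

The recursion has depth $J$, so the space is $D^{O(1)}$. The expected time is $N2^{-J}D^{O(1)}$, which is $O(N^{1-c})$ for $c=1/(2H\log_2B)$. This proves part 1.

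*Strategies.* Lemma 5 in the appendix turns the set $S$ of leaves read into a player 1 strategy that guarantees $V-2\epsilon_0$, in time $(1+|S|)D^{O(1)}$. Nothing in the argument depends on which player moves first in a round, so we can repeat it with the roles exchanged. In the original game, each of the two strategies is within $2k^2\epsilon_0=\epsilon/2$ of optimal. Together they form an $\epsilon$-Nash equilibrium. ∎

## Limits of Pruning

Some bound on the private information is necessary. Give player 1 a uniform type in $\{0,1\}^D$ and binary moves. Pay her 1 if her moves spell out her type, and $-1$ otherwise. The value is 1. A zero-error algorithm with accuracy $\epsilon$ must read a $1-\epsilon$ fraction of the leaves along every sequence of player 2 moves, since the unread leaves might all pay $-1$.

With a bounded number of types, the saving must still depend on the accuracy. The example of Zhang and Sandholm does not show this, because it has a new hidden move in every round.

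**Theorem 2.** *For every $D\ge2$ and $\epsilon\in(0,1/6]$ there is a game with $k=3$, $b=2$ and $b'=1$ on which every zero-error algorithm that finds the value to within $\epsilon$ reads at least*
$$\tfrac1{16}N^{1-O(\epsilon\log(1/\epsilon))}$$
*leaves on every run. The implied constant is absolute. For the exact value, there is such a game that requires $N/4$ leaves.*

The proof is in the appendix. For binary moves and any fixed $k\ge3$, the two theorems show that the best zero-error exponent is $1-\epsilon^{\Theta(1)}$ as $\epsilon\to0$.

## Conclusions

The summaries that make subgame re-solving safe also support pruning. In uniform alternating games with boundedly many private types and public moves, any fixed accuracy can be reached after reading only a polynomially small fraction of the tree. For zero-error algorithms, the saving in the exponent vanishes as the accuracy improves, which does not happen with perfect information.

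Our bounds on $c$ are far apart. The exponential dependence on $k$ comes from trying every centre in a grid, and we do not know whether $c$ can be made polynomial in $\epsilon/k$. Our lower bound also leaves open what can be done by algorithms that are allowed to err.

## Appendix: Proofs

### Proof of Lemma 1

At a player 1 node, action probabilities $\sigma(a\mid i)$ split the range as $x=\sum_a\lambda_ax_a$, where $\lambda_ax_{a,i}=x_i\sigma(a\mid i)$. Every splitting arises in this way. Player 2 sees the action, so the vector of values that player 1 guarantees is the $\lambda$-average of the vectors at the children. At a player 2 node it is their coordinatewise minimum. At a chance node it is their $p$-average.

Strategies in different children can be chosen independently. Also, a vector of $[-1,1]^k$ that lies below an average of vectors of $[-1,1]^k$ is itself an average, with the same weights, of vectors of $[-1,1]^k$ lying below them. This gives the rules for $K_s$. The argument for $L_s$ is symmetric.

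For the second statement, there are three cases.

- At a player 1 node, split $z$ and keep $h$.
- At a player 2 node, split $h$ and keep $z$.
- At a chance node, keep $x$ and $y$, and split $v$ and $w$ with weights $p_a$.

In each case $\Gamma$ is linear in the coordinates being split. The final statement follows by Jensen's inequality. ∎

### Proof of Lemma 2

Choose one of the $B$ outcomes of the first round uniformly at random. Evaluate the other outcomes recursively. Skip the chosen outcome if the value of the round is now independent of its value, and evaluate it otherwise.

Fix an optimal action for the first mover, and an optimal reply to each of her actions. With probability $(1-1/b)^2\ge1/4$, the chosen outcome follows another action and then another reply. In that case, whatever its value, the fixed reply keeps that action from beating the fixed optimal action. So the outcome is skipped.

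The expected fraction read is thus at most $(1-1/(4B))^W$. By induction, changing unread scores changes no evaluated value, and so does not change the result. ∎

### Proof of Lemma 3

Write $\omega_1=(z_1,h_1)$, $\alpha=z-z_1$ and $\beta=h-h_1$. There are affine functions $f$ and $g$ such that
$$Q(\omega):=F(\omega)-\mu|\alpha|^2-\mu|\beta|^2=f(z)+g(h)+\Gamma(\alpha,\beta).$$
Put $\theta=\mu^2\delta/(6W)$. We must make $Q\le\tau-\mu^2\theta/4$ hold at $r$. By Lemma 1, both hypotheses hold at all nodes in the $mW$ rounds below $r$, including $r$.

*Two scores.* For each of these nodes define
$$Y_u=\max_{h\in E_u}\Big[g(h)-\frac{|\beta|^2}{2\mu}\Big],\qquad X_u=\max_{h\in E_u^+}g(h).$$
We compute every $Y_u$ at the start and do not update it. We learn $X_u$ only by refining $u$.

For every $z\in K_u$,
$$f(z)+Y_u\le\tau-\tfrac\mu2|\alpha|^2,\tag{4}$$
$$f(z)+X_u\le\tau-\delta+\tfrac1{4\mu}|\alpha|^2.\tag{5}$$
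For (4), apply $F\le\tau$ to $z$ and the claim attaining $Y_u$, and use $\Gamma(\alpha,\beta)\ge-\frac\mu2|\alpha|^2-\frac1{2\mu}|\beta|^2$. For (5), apply $F\le\tau-\delta$ to $z$ and the claim attaining $X_u$, and use $\Gamma(\alpha,\beta)+\mu|\beta|^2\ge-\frac1{4\mu}|\alpha|^2$.

Because estimates only shrink, at all later times
$$g(h)\le Y_u+\tfrac1{2\mu}|\beta|^2\quad\text{for }h\in E_u.\tag{6}$$

*Choosing a window.* We mark some children as *cut*.

- At a player 2 node $s$, child $a$ is cut if $Y_a<Y_s-\theta$.
- At a chance node $s$, all children are cut if $\sum_ap_aY_a<Y_s-\theta$.
- At a player 1 node $s$, nothing is cut. Here $E_s\subseteq E_a$, so $Y_a\ge Y_s$ for every child.

A node is *rough* if it has a cut child. It is *live* if the path from $r$ to it, including the node itself, contains no cut node. The *weight* of a node is the fraction of the frontier below $r$ that lies below it.

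Cut children of live nodes have disjoint subtrees, so their total weight is at most 1. Each live rough node has such a child with at least $1/B$ of its weight. So the live rough nodes have total weight at most $B$. Divide the $mW$ rounds into $m$ windows of $W$ rounds, assigning each node to the window in which its move is made. Choose a window whose live rough nodes have weight at most $B/m$, and refine those nodes.

For each live node $s$ at the top of this window, form a perfect information *score game*. Play starts at $s$ and stops at the first rough node or at the bottom of the window. Stopping at $u$ gives the score $X_u$. Player 1 minimises and player 2 maximises.

Find the value $\bar X$ of this game by Lemma 2, refining a bottom node when its score is read. The rough stopping nodes are live, so their scores are already known. To apply Lemma 2, copy each such score to all bottom nodes beneath it; reading a copy costs nothing. The expected total weight refined is at most $B/m+e^{-W/(4B)}$, as claimed.

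After these refinements,
$$g(h)\le\bar X\quad\text{for all }h\in E_s.\tag{7}$$
To see this, consider the numbers $\max_{E_u}g$. At a player 1 node, this number is at most the minimum of those of the children. At a player 2 node it is their maximum, and at a chance node it is at most their average. At each stopping node whose score was used, it is at most $X_u$. The scores of the other stopping nodes do not affect $\bar X$. This proves (7).

*A sufficient condition.* Suppose that for a pair $\omega$ and some $\chi\ge0$,
$$Q(\omega)\le\tau-\mu\chi\quad\text{and}\quad Q(\omega)\le\tau-\theta+2\chi/\mu.\tag{8}$$
Then $Q(\omega)\le\tau-\mu^2\theta/4$: use the first inequality if $\chi\ge\mu\theta/4$, and the second otherwise. When $\chi=|\beta|^2$, the first inequality follows from $F\le\tau$. We establish (8) in three cases.

*Case 1: $s$ is a live node at the top of the window, and $(z,h)\in K_s\times E_s$.* Let player 2 play optimally in the score game. Let player 1 move with the probabilities given by the successive splittings of $z$, and pass her claim down by the backup rules. Play stops at a random node $u$ with a claim $z_u\in K_u$, and $\mathbb E z_u=z$. Put $\nu=\mathbb E|z_u-z_1|^2$, so that $\nu\ge|\alpha|^2$.

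Since player 2 plays optimally, $\mathbb EX_u\ge\bar X$. No move is made at a rough node, so $\mathbb EY_u\ge Y_s-2W\theta$. Taking expectations in (4) and (5) gives
$$f(z)+Y_s\le\tau+2W\theta-\frac{\mu\nu}2,\qquad f(z)+\bar X\le\tau-\delta+\frac\nu{4\mu}.$$
Combine these with weights $1-\mu^2/2$ and $\mu^2/2$. The coefficient of $\nu$ is then at most $-\mu/4$. Using (6) and (7),
$$f(z)+g(h)\le\tau+2W\theta-\frac{\mu^2\delta}2-\frac\mu4|\alpha|^2+\frac{|\beta|^2}{2\mu}.$$
Now $\mu^2\delta/2=3W\theta$ and $\Gamma(\alpha,\beta)\le\frac\mu4|\alpha|^2+\frac1\mu|\beta|^2$. So (8) holds with $\chi=|\beta|^2$.

*Case 2: $a$ is a cut child of a player 2 node $s$, and $(z,h)\in K_s\times E_a$.* Apply (4) at $s$ and (6) at $a$, together with
$$\Gamma(\alpha,\beta)\le\tfrac\mu2|\alpha|^2+\tfrac1{2\mu}|\beta|^2.\tag{9}$$
This gives $Q\le\tau-\theta+|\beta|^2/\mu$. Since $E_a\subseteq E_s$, we also have $F\le\tau$. So (8) holds with $\chi=|\beta|^2$.

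*Case 3: $s$ is a rough chance node, and $\omega\in K_s\times E_s$.* Split $\omega$ as in Lemma 1, and let $\chi=\mathbb E|h_a-h_1|^2\ge|\beta|^2$. Then $Q(\omega)=\mathbb EQ(\omega_a)\le\tau-\mu\chi$. By (6) at the children, $g(h)\le Y_s-\theta+\chi/(2\mu)$. With (4) and (9), this gives $Q\le\tau-\theta+\chi/\mu$. So (8) holds.

*Conclusion.* We show by upward induction that $Q\le\tau-\mu^2\theta/4$ holds at every live node at or above the top of the window. Case 1 starts the induction, and Case 3 covers rough chance nodes. At a live node that is not rough, every child is live and Lemma 1 applies.

At a rough player 2 node, $Q(z,h)$ is an average of terms $Q(z,h_a)$ with $z\in K_s\subseteq K_a$ and $h_a\in E_a$. Live children are covered by induction, and cut children by Case 2. Since $r$ is live, the lemma follows. ∎

### Proof of Lemma 4

For $0\le i\le n$, let
$$F_i=\Psi-\Big(\frac\eta2+\frac{i\eta}{4n}\Big)|\omega-\omega_0|^2,\qquad\tau_i=\tau+\Lambda\delta\Big(1-\frac in\Big).$$
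Each $F_i$ has the form required by Lemma 3, with a coefficient $\mu_i\in[\eta/4,\eta/2]$. By Lemma 1, the estimates $E^+$ satisfy $F_i\le F_0\le\tau_i-\delta$ throughout the trunk.

We make $F_i\le\tau_i$ hold at all nodes $imW$ rounds above the frontier. The case $i=0$ is given, and the case $i=n$ is the conclusion. Assume it for some $i<n$.

Cover the ball $|\omega-\omega_0|^2\le4\Lambda\delta/\eta$ by centres, so that each of its points is within distance $\varrho=\sqrt{\Lambda\delta/(\eta n)}$ of a centre. A cubic grid with a rational spacing between $\varrho/(2\sqrt k)$ and $\varrho/\sqrt k$ does this with at most $(8\sqrt{nk}+2)^{4k}\le P$ centres.

At each node $r$ that is $(i+1)mW$ rounds above the frontier, apply Lemma 3 to $F_i$ once for each centre. By the choice of $n$, its gain $\mu_i^4\delta/(24W)$ is at least $2\Lambda\delta/n$.

Now take $\omega\in K_r\times E_r$. If it lies inside the ball, the nearest centre gives
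$$F_{i+1}(\omega)\le F_i(\omega)\le\tau_i-2\Lambda\delta/n+\mu_i\varrho^2\le\tau_{i+1}.$$
If it lies outside, Lemma 1 gives $F_i(\omega)\le\tau_i$, and so
$$F_{i+1}(\omega)=F_i(\omega)-\frac\eta{4n}|\omega-\omega_0|^2\le\tau_i-\Lambda\delta/n=\tau_{i+1}.$$

The expected fraction refined over all layers and centres is at most $nP(B/m+e^{-W/(4B)})\le q$. ∎

### Recovering a strategy

**Lemma 5.** *Let $S$ be the set of leaves read by the search in Theorem 1. A player 1 strategy that guarantees $V-2\epsilon_0$ can be found in time $(1+|S|)D^{O(1)}$.*

**Proof.** Let $G_S$ be the normalised game with every payoff outside $S$ lowered to $-1$. Each estimate was built from copies of $Z$ and exact sets at leaves in $S$, by backups, intersections and outward rounding. By induction, it contains every player 2 claim that is true in $G_S$. So $G_S$ has value at least $\tilde V\ge V-\epsilon_0$. It suffices to solve $G_S$ to within $\epsilon_0$.

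At a node with no leaf of $S$ below it, player 1's true claims in $G_S$ are $\Delta_k\times\{-\mathbf 1\}$, and any strategy achieves them. Back up her sets through the at most $3D|S|$ ancestors of $S$, applying $\mathrm{Round}_\xi$ after each backup. For each grid point kept by the rounding, store a *witness*: a point of the unrounded set within distance $\xi$, with its decomposition among the children.

The rounded sets contain the true ones. Start from a claim $(\bar x,v)$ in the root's set that maximises $\langle\bar x,v\rangle$, and work downwards. A claim in a rounded set is within $\xi$ of the unrounded set. It is therefore within $2\xi$ of a kept grid point, and within $3\xi$ of a witness. Use that witness to set the action probabilities, as in Lemma 1, and the claims at the children.

A strategy that achieves a claim up to an error $e$ achieves any claim within sup-distance $3\xi$ up to $e+3(k+1)\xi$. The backup rules do not increase errors. The error at the root is thus at most $9D(k+1)\xi$, which is at most $\epsilon_0$ for $\xi=1/\lceil9D(k+1)/\epsilon_0\rceil$. Each node takes time $D^{O(1)}$. ∎

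### Proof of Theorem 2

The notation in this proof is local. We identify the plane with $\mathbb C$ and write $\langle\cdot,\cdot\rangle$ for the real inner product. Let $n=D-1$, and take $\rho\le1/8$ with $n\rho^2\le1/4$.

*The game.* Player 1's type $\zeta$ is uniform on $\{1,-\frac12+\mathrm i,-\frac12-\mathrm i\}$. This triangle has mean 0 and contains the disc of radius $1/2$ about 0. Player 2's type is independent and irrelevant.

In round $t$ the players choose signs $s_t$ and $r_t$. Starting from $p_0=0$ and $d_0=1$, set
$$p_t=p_{t-1}+\mathrm i\rho s_td_{t-1},\qquad d_t=(1+\mathrm i\rho r_t)d_{t-1}\qquad(t\le n).$$
Then $1\le|d_t|\le e^{1/8}$. Say that play *overflows* if some $|p_t|$ exceeds $1/4$. Let $T$ be the first such $t$, or $n$ if there is none. For $t\le T$ we have $|p_t|\le1/2$ and $|p_t-\zeta||d_t|<2$.

The payoff is $-1$ after an overflow. Otherwise it is $\frac12r_D\langle p_n-\zeta,d_n\rangle$.

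*The value.* By splitting, player 1 can make each $s_t$ uniform given the public history, while keeping the posterior mean of $\zeta$ equal to $p_t$ until time $T$. Her conditional expected payoff is then 0 unless play overflows. Against any opponent, $p_t$ is a martingale with steps of length at most $2\rho$. The maximal Azuma inequality, applied to each coordinate, bounds the probability of overflow by $4\exp(-1/(256n\rho^2))$.

Take $1/\rho=\lceil16\sqrt{n\ln(4/\epsilon)}\rceil$. The value is then at least $-\epsilon$.

*The leaves read.* Fix a run of the algorithm, and lower all unread payoffs to $-1$. The same run occurs on this new game, so its value is at least $-3\epsilon$. Fix an optimal player 1 strategy in it. Let $\bar\zeta_t$ be the posterior mean after $s_t$, and define
$$e_t=p_t-\bar\zeta_t,\qquad\Pi_t=\langle e_t,d_t\rangle,\qquad\ell_t=\langle e_t,d_{t-1}\rangle,\qquad a_t=\langle e_t,\mathrm id_{t-1}\rangle/\rho,$$
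with $a_0=\ell_0=\Pi_0=0$.

Call a history of $n$ rounds *good* if it does not overflow and some leaf below it was read. Player 2 can choose $r_D$ opposite in sign to $\Pi_T$. The conditional expected payoff is then at most $-|\Pi_T|/2$, and it is $-1$ on histories that are not good. So for every way player 2 plays the first $n$ rounds,
$$\mathbb E|\Pi_T|\le6\epsilon,\qquad\Pr(\text{good})\ge1-3\epsilon\ge\tfrac12.\tag{10}$$

Write $\mathbb E_t$ for expectation given the public history before round $t$, and let $m_t=\mathbb E_ts_t$. The posterior mean is a martingale, so
$$\Pi_t=\ell_t+\rho^2r_ta_t,\qquad\mathbb E_t\ell_t=\Pi_{t-1},\tag{11}$$
$$\mathbb E_ta_t=a_{t-1}-r_{t-1}\ell_{t-1}+m_t|d_{t-1}|^2.\tag{12}$$

Let player 2 choose $r_t$ with conditional mean $-a_t$, clipped to $[-1,1]$. Put $\psi(a)=\min(a^2,|a|)$. By (10) and (11),
$$\mathbb E\sum_{t\le T}\psi(a_t)=-\mathbb E\,\Pi_T/\rho^2\le6\epsilon/\rho^2 .$$
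Player 2 could instead switch to uniform moves from $r_t$ onwards. On the event $t\le T$, the conditional mean of $\Pi_T$ given the history through $s_t$ would then be $\ell_t$. So (10) also gives $\mathbb E[|\ell_t|\,\mathbf 1_{t\le T}]\le6\epsilon$ for each $t$.

By (12), $|m_t|\le\mathbb E_t|a_t|+|a_{t-1}|+|\ell_{t-1}|$. Multiply by $|m_t|$, and use $|m||a|\le m^2/4+\psi(a)$ for $|m|\le1$. This gives
$$m_t^2\le2\big(\mathbb E_t\psi(a_t)+\psi(a_{t-1})+|\ell_{t-1}|\big).$$

Consider the law of the first $n$ rounds, with the moves after round $T$ replaced by uniform ones. This replacement does not change the probability of a good history. A random sign with mean $m$ has relative entropy at most $m^2$ from a uniform sign. By the chain rule, the relative entropy $\mathcal K$ of this law from the uniform law satisfies
$$\mathcal K\le\mathbb E\sum_{t\le T}\big(m_t^2+\psi(a_t)\big)\le30\epsilon/\rho^2+12\epsilon n=O\big(n\epsilon\log(1/\epsilon)\big).$$

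Let $\gamma$ be the fraction of the $4^n$ histories that are good. Data processing and (10) give $\frac12\ln(1/\gamma)\le\mathcal K+\ln2$. So the run read at least $\gamma4^n\ge\frac1{16}Ne^{-2\mathcal K}$ leaves, as claimed.

For the exact value, take $\rho=1/(8n)$. Overflow is then impossible, and the argument applies with $\epsilon=0$. It gives $\mathcal K=0$ and $\Pr(\text{good})=1$. All $4^n=N/4$ histories are therefore good. ∎
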